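# INFERENCE IN CONTINUOUS INFORMATION ALGEBRAS: WHEN LINEAR PROGRAMMING DECIDES CONSTRAINTS ON A COMPACT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, inference is studied in continuous constraint systems. These are the information algebras of closed relations on a compact metric space which are closed under intersections, contain equality and all single values, and approximate each of their relations by neighbourhoods. It is proved that linear programming, with one variable probed at a time, is a complete test for consistency if and only if the system does not encode linear equations over a nontrivial finite abelian group. In that case approximate inference takes polynomial time for every fixed finite set of relations and every fixed precision, without any bound on treewidth. This extends the criterion of Barto and Kozik from finite to compact value spaces, with linear programming in place of local consistency. If all relations are connected, no probing is needed. For systems on a compact set of reals which contain the order relation, approximate inference is either polynomial at every precision or NP-hard at some precision.

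*Keywords:* continuous information algebra; constraint system; approximate inference; absorption; linear programming.

## 1. Introduction

Reasoning with information from several sources comes down to one computation: the pieces are combined, and the result is marginalized to the variables of interest. Information algebras [1] are the general setting for this computation. Their standard tool is local computation on a join tree, whose efficiency depends on small treewidth. When the variables range over a continuum, the pieces must also be approximated. Guan and Li [2] developed continuous and strongly continuous (s-continuous) information algebras for this purpose; see also Ref. 3. Strong continuity guarantees that inference with better and better approximations converges to the exact answer. It does not tell us in which of these algebras approximate inference is feasible.

For constraints on a finite set of values, much is known. Barto and Kozik [4] proved that local consistency decides a constraint language exactly when it cannot simulate linear equations over a finite abelian group. The same condition governs singleton consistency [5] and bounded levels of the Sherali–Adams hierarchy [6]. Bulatov [7] and Zhuk [8] classified the complexity of all such languages. On infinite sets there are classifications for particular families, such as reducts of certain homogeneous structures [9] and of the ordered integers [10]. There are also linear programming algorithms which assume symmetric polymorphisms and a finite sampling [11]. Approximate decision procedures over the reals are studied in Ref. 12.

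The finite theory cannot simply be applied to a discretization, because rounding destroys the algebraic structure. On the net $\{0,1\}$, for instance, the convex relation $u+v+w=1$ becomes the NP-hard one-in-three relation. We therefore work in the continuous algebra itself. For the continuous constraint systems of Definition 1, we prove three results.

1. Linear programming with probing is complete exactly when no finite abelian group is encoded (Theorem 3). Approximate inference is then polynomial for each fixed finite set of relations and each fixed precision (Theorem 4).
2. If the information order has no gaps between consistent elements, one linear program is enough (Theorem 5).
3. On a compact set of reals, with the order as a constraint, there is a dichotomy between polynomial time and NP-hardness (Theorem 6). It covers arbitrary closed relations on $[0,1]$ taken together with constants and difference constraints.

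The relations need not be convex or semialgebraic.

The method adapts the absorption theory of Barto and Kozik [13] and the strong subalgebras of Zhuk [14], as presented also in Refs. 15 and 16. Lemmas 5–8 and Proposition 2 have finite counterparts in those theories, and several proofs follow their pattern. Rounding by symmetric operations comes from Ref. 17, and its version for probing from Ref. 18. What is added here is an approximate form of absorption and two fixed point theorems for compact algebras. The first fixed point theorem uses the density axiom to treat connected relations, where induction on size is unavailable.

Section 2 fixes the setting. Section 3 develops absorption and proves the fixed point theorems. Section 4 applies them to inference.

## 2. Preliminaries

Throughout, $A$ is a nonempty compact metric space, and finite products carry the maximum metric. Variables are taken from a countably infinite set. A *relation* with domain $x$, a finite set of variables, is a closed set $R\subseteq A^x$. The combination $R\otimes S$ is the natural join, and the marginal $R^{\downarrow y}$ is the projection. The relations form a labeled information algebra in which smaller sets are more informative. By compactness, every downward directed family satisfies

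$$\Big(\bigcap_i R_i\Big)^{\downarrow y}=\bigcap_i R_i^{\downarrow y}.\tag{1}$$

For a binary relation $\rho$ and a set $B$, put $B+\rho=\{c:(b,c)\in\rho\text{ for some }b\in B\}$.

**Definition 1.** A *continuous constraint system* on $A$ is a family $\Phi=\bigcup_x\Phi_x$ of relations which satisfies the following axioms.

1. Closure: $\Phi$ is closed under combination and marginalization, and each $\Phi_x$ is closed under arbitrary intersections.
2. Evidence: $\Phi$ contains the relations $u=v$ and $v=a$, for all variables $u,v$ and all $a\in A$.
3. Density: every $R\in\Phi_x$ is the intersection of those members of $\Phi_x$ which are neighbourhoods of $R$.

Equality allows variables to be renamed, copied and identified, so we index coordinates by any finite set.

A *tolerance* is a symmetric binary relation $\tau\in\Phi$ which is a neighbourhood of the diagonal. It acts on tuples coordinatewise. By density and compactness, every neighbourhood of the diagonal contains a tolerance. Conversely, given the first two axioms, this property implies density, since $R=\bigcap_\tau(R+\tau)$.

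**Proposition 1.** *For each $x$, the set $\Phi_x$, with intersection as combination and $R^{\Rightarrow y}=R^{\downarrow y}\times A^{x\setminus y}$ as focusing, is a domain-free s-continuous information algebra.*

**Proof.** By Section 3 of Ref. 2, we must check that the information order is a continuous lattice and that focusing preserves directed suprema. Suprema are intersections, so the second property is (1). By compactness, a member of $\Phi_x$ which is a neighbourhood of $R$ is way-below $R$. Density now gives the first property. ∎

**Example 1.** Take any set of idempotent nonexpansive operations on $A$. The relations preserved by them form a continuous constraint system, because the relations $d(u,v)\le\varepsilon$ are tolerances. The midpoint operation on a compact convex subset of $\mathbb R^n$ gives the closed convex relations.

**Example 2.** Let $\Gamma_0$ be a set of relations which includes the evidence relations. Call a relation *definable* if it is a marginal of a finite combination of renamed members of $\Gamma_0$. Let $\langle\Gamma_0\rangle$ consist of all intersections of definable relations. By (1), it satisfies the closure axiom.

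If $A=[0,1]$ and $\Gamma_0$ contains the difference constraints $u-v\le c$, then density holds as well, whatever else $\Gamma_0$ contains.

From now on, $\Phi$ is a continuous constraint system.

**Definition 2.** $\Phi$ *encodes* a nontrivial finite abelian group $H$ if there are $R\in\Phi$ and a continuous surjection $h:R\to H$ such that $\Phi$ contains

$$L_h=\{(r_1,r_2,r_3,r_4)\in R^4: h(r_1)+h(r_2)=h(r_3)+h(r_4)\}.$$

If no such group is encoded, $\Phi$ is *group-free*.

A *polymorphism* is an operation $A^n\to A$ which, applied coordinatewise, preserves all members of $\Phi$. Let $C_n$ be the set of $n$-ary polymorphisms. They are idempotent by the evidence axiom. They preserve all tolerances, so they have a common modulus of continuity, independent of $n$. Also $C_n$ is closed in $A^{A^n}$, hence compact. The next lemma is the compact version of the correspondence in Ref. 19.

**Lemma 1.** *For $r_1,\dots,r_n\in A^x$, the set $[r_1,\dots,r_n]=\{f(r_1,\dots,r_n):f\in C_n\}$ belongs to $\Phi$. So does every nonempty relation preserved by all polymorphisms.*

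**Proof.** Regard $f$ as an assignment to variables indexed by $A^n$. Being a polymorphism is a conjunction of conditions from $\Phi$, each on finitely many of these variables. Under a finite part of the conjunction, the possible tuples $f(r_1,\dots,r_n)$ form a member of $\Phi$. By compactness of $A^{A^n}$, the intersection of these members is $[r_1,\dots,r_n]$.

Let $R$ be preserved by all polymorphisms. Given $\tau$, choose $r_1,\dots,r_n\in R$ with $R\subseteq\{r_1,\dots,r_n\}+\tau$. Then
$$R\subseteq[r_1,\dots,r_n]+\tau\subseteq R+\tau.$$
Intersecting over $\tau$ gives $R\in\Phi$. ∎

We regard the nonempty members of $\Phi$ as algebras whose operations are the polymorphisms. Subalgebras, written $B\le K$, are always nonempty and closed. Homomorphisms are always continuous. A *finite image* is a finite discrete homomorphic image of a member of $\Phi$. By Lemma 1, finite images are closed under subalgebras, quotients and finite products.

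Below, an *algebra* means a subalgebra of a finite product of copies of $A$ and finite images. We write $\tau_K$ for the restriction of $\tau$ to an algebra $K$, reading $\tau$ as equality on the finite images.

A relation $\rho\le P\times Q$ is *subdirect* if it projects onto both factors. We view it as a bipartite graph. The transitive closure of "having a common neighbour" is then a congruence $\lambda_\rho$ of $Q$, and $\rho$ is *linked* if $\lambda_\rho=Q^2$. By idempotence, congruence classes are preserved by all operations.

A subalgebra $B\le K$ is *$n$-absorbing* if some $n$-ary operation $t$ satisfies $t(B,\dots,B,K,B,\dots,B)\subseteq B$ for every position of $K$. A finite algebra $Q$ is *abelian* if the diagonal is a class of a congruence of $Q^2$. It is *Taylor* if no quotient of a subalgebra of a finite power of $Q$ is a two-element algebra whose operations are all projections.

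We need two facts about finite algebras. They go back to Ref. 20 and to Refs. 8 and 13, and appear as Theorem 3.4 and Corollary 4.5 of Ref. 15.

**Lemma 2.** *Let $Q$ be a finite idempotent Taylor algebra.*

1. *If $Q$ is abelian, it has an abelian group structure for which all operations preserve the relation $a+b=c+d$.*
2. *If some proper subalgebra of $Q^2$ is subdirect and linked, then $Q$ has a proper 3-absorbing subalgebra.*

**Lemma 3.** *A disconnected member of $\Phi$ maps homomorphically onto a simple finite image with at least two elements. If $\Phi$ is group-free, then all finite images are Taylor, and none with at least two elements is abelian.*

**Proof.** The transitive closure of $\tau_R$ is a congruence of $R$. Its classes are open, so there are finitely many. If $R$ is disconnected and $\tau$ is small, there are at least two. Now pass to a simple quotient.

A two-element finite image whose operations are projections gives an encoding of $\mathbb Z_2$, by Lemma 1. So in a group-free system all finite images are Taylor. A nontrivial abelian one would give an encoding by Lemmas 2(1) and 1. ∎

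## 3. Absorption and Fixed Points

In this section $\Phi$ is group-free. We look for conditions under which a symmetric relation contains a symmetric tuple.

### 3.1. Definitions

**Definition 3.** A subalgebra $B$ *absorbs* $K$, written $B\lhd K$, if for every open $U\supseteq B$ there is a polymorphism $t$ such that
$$t(B,\dots,B,K,B,\dots,B)\subseteq U$$
for every position of $K$. The algebra $K$ is *absorption-free* if no proper subalgebra absorbs it. Put $\Sigma(K)=\{a\in K:\{a\}\lhd K\}$.

The operation and its arity may depend on $U$. In the convex system of Example 1, long averages show that every point absorbs.

We write $s*t$ for the operation $s(t(\cdots),\dots,t(\cdots))$ on disjoint blocks of arguments.

**Lemma 4.**

1. *If $B\lhd K$ and $L\le K$ meets $B$, then $B\cap L\lhd L$.*
2. *Absorption passes to images and preimages under surjective homomorphisms, and so does $n$-absorption by a given operation. Hence both pass from $B$ to $B+\rho$ when $\rho$ is subdirect. In particular, $B\lhd K$ implies $B+\tau_K\lhd K$.*
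3. *The relation $\lhd$ is transitive. A nonempty finite intersection of absorbing subalgebras is absorbing.*
4. *If $B_i\lhd K_i$ and both families decrease along a chain of indices, then $\bigcap B_i\lhd\bigcap K_i$.*
5. *$\Sigma(K)$ is closed.*
6. *If $K$ is connected and $B\lhd K$, then $B$ is connected.*

**Proof.** 1. Given an open $U\supseteq B\cap L$, use the operation for $U\cup(K\setminus L)$.

2. Let $\pi:K'\to K$ be surjective. For images, pull the open set back along $\pi$. For preimages, replace $U\supseteq\pi^{-1}(B)$ by the open set $K\setminus\pi(K'\setminus U)\supseteq B$. The statement on $n$-absorption is immediate. Finally, $B+\rho$ is an image of a preimage of $B$ under the two projections of $\rho$.

3. Let $B\lhd L\lhd K$, and let $s$ witness the first absorption for $U$. The set
$$V=\{k\in K:s(B,\dots,k,\dots,B)\subseteq U\text{ for all positions of }k\}$$
is open and contains $L$. If $t$ witnesses the second absorption for $V$, then $s*t$ witnesses $B\lhd K$ for $U$. The statement on intersections follows with item 1.

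4. An open set containing $\bigcap B_i$ contains some $B_i$. Use the operation for that index.

5. If $a$ and $a'$ are $\tau$-related, so are $t(a,\dots,k,\dots,a)$ and $t(a',\dots,k,\dots,a')$, for every $t$. Hence limits of absorbing points absorb.

6. Suppose that disjoint open sets $U_0,U_1$ cover $B$ and contain points $b_0,b_1\in B$. Take $t$ for $U_0\cup U_1$. The sets $t(b_0,\dots,b_0,K,b_1,\dots,b_1)$ are connected, and consecutive ones meet. Their union lies in $U_0\cup U_1$ and contains $b_0$ and $b_1$, a contradiction. ∎

By items 3 and 4 and Zorn's lemma, every absorbing subalgebra contains a minimal one, and that one is absorption-free.

### 3.2. Connected Algebras

For an algebra $M$ and a nonempty closed set $P\subseteq M$, put $t_i(P)=t(M,\dots,P,\dots,M)$, with $P$ in position $i$. This is a closed set containing $P$.

**Lemma 5.** *Let $M$ be absorption-free and $\varepsilon>0$. There is a polymorphism $t$ such that $t_i(\{a\})$ is $\varepsilon$-dense in $M$ for all $a\in M$ and all $i$.*

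**Proof.** Say that $t$ *spreads* $P$ if, for every $i$, each point of $M$ has distance less than $\varepsilon$ from $t_i(P)$. For fixed $t$, this is an open condition on $P$ in the Hausdorff metric. At the position $(j,i)$ of $s*t$ we have
$$(s*t)_{(j,i)}(P)=s_j(t_i(P))\supseteq s_j(P)\cup t_i(P).$$
Thus finitely many spreadable sets are spread by one operation. By compactness, it suffices to show that every singleton is spreadable.

Suppose not. The closure of the union of a chain of closed sets is a Hausdorff limit of its members. So Zorn's lemma gives a maximal nonspreadable closed set $P$, and $P\ne M$.

Let $t$ be any polymorphism. If all $t_i(P)$ were spreadable, one operation $s$ would spread them all, and $s*t$ would spread $P$. By maximality, therefore, $t_i(P)=P$ for some $i$. In particular, $P$ is a subalgebra.

Since $P$ is not 2-absorbing, each $f\in C_2$ has exactly one index $\xi(f)\in\{1,2\}$ with $f_{\xi(f)}(P)=P$. Both fibres of $\xi$ are nonempty and closed. Moreover,
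$$t_i(P)=P\quad\text{implies}\quad \xi\big(t(f^1,\dots,f^n)\big)=\xi(f^i)\quad\text{for all }f^1,\dots,f^n\in C_2.$$
Two disjoint compact subsets of $A^{A^2}$ are separated by finitely many coordinates. Hence $\xi$ factors through the projection of $C_2$ to finitely many coordinates, and this projection is in $\Phi$ by Lemma 1. We obtain a two-element finite image whose operations are projections, contrary to Lemma 3. ∎

**Proposition 2.** *A connected absorption-free algebra is a single point.*

**Proof.** We first prove the following claim.

*If $M,N$ are absorption-free, $\rho\le M\times N$ projects onto $N$, and $Z=\{b:M\times\{b\}\subseteq\rho\}$ is nonempty, then $\rho=M\times N$.*

The set $Z$ is a subalgebra. Let $U\supseteq Z$ be open. By compactness, there is $\varepsilon>0$ such that every point of $N$ whose neighbours are $\varepsilon$-dense in $M$ lies in $U$. Take $t$ from Lemma 5. Let $b\in N$ have the neighbour $a$, and let the $z_j$ lie in $Z$. The neighbours of $t(z_1,\dots,b,\dots,z_n)$, with $b$ in position $i$, include $t_i(\{a\})$. So this point lies in $U$. Hence $Z\lhd N$, which proves the claim.

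Now let $K$ be absorption-free, and let $\rho\le K^2$ be reflexive and symmetric with $\rho\circ\rho=K^2$. Fix $b\in K$ and put $L=\{b\}+\rho$. Then $\rho\cap(L\times K)$ is subdirect. Let $M$ be a minimal absorbing subalgebra of $L$. By Lemma 4(2), $M+\rho$ absorbs $K$, so it equals $K$. Since $M\times\{b\}\subseteq\rho$, the claim gives $M\times K\subseteq\rho$. By symmetry $K\times M\subseteq\rho$, and a second use of the claim gives $\rho=K^2$.

If $K$ is also connected, the $2^k$-fold composite of $\tau_K$ is $K^2$ for some $k$. Applying the last paragraph $k$ times gives $\tau_K=K^2$. This holds for every tolerance, so $K$ is a point. ∎

Let a finite group $G$ act on a finite set $X$, and hence on $A^X$. For $K\le A^X$ and $\alpha,\beta\in X$, write
$$K_\alpha=\{r_\alpha:r\in K\},\qquad K_{\alpha\beta}=\{(r_\alpha,r_\beta):r\in K\}.$$

**Theorem 1.** *Let $\Phi$ be group-free and let $K\le A^X$ be $G$-invariant. If every $K_\alpha$ is connected, then $K$ contains a tuple fixed by $G$.*

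**Proof.** *Step 1: $\Sigma(K)$ is nonempty and connected whenever all $K_\alpha$ are connected.*

By Lemma 4(2) and (6), absorbing subalgebras of $K$ again have connected coordinates. The coordinates of a minimal one are also absorption-free, so they are points by Proposition 2. Thus every absorbing subalgebra of $K$ meets $\Sigma(K)$.

We prove connectedness by induction on $|X|$, the case $X=\emptyset$ being trivial. Let $\pi:K\to K'$ be the surjection which deletes one coordinate. For $a\in\Sigma(K')$, the fibre $\pi^{-1}(a)$ absorbs $K$. It is homeomorphic to its projection on the deleted coordinate, so it is connected. The compact set $\pi^{-1}(\Sigma(K'))$ thus maps onto a connected set with connected fibres. It is therefore connected, and it contains $\Sigma(K)$.

Take $p,q\in\Sigma(K)$ and a tolerance $\tau$. Put $B_0=\{p\}$ and $B_{j+1}=B_j+\tau_K$. These sets absorb $K$. As $p$ and $q$ lie in a connected subset of $K$, we have $q\in B_k$ for some $k$. If $k>0$, then $B_{k-1}\cap(\{q\}+\tau_K)$ is nonempty and absorbing, so it contains a point of $\Sigma(K)$. Repeating this, we join $q$ to $p$ by a $\tau$-chain inside $\Sigma(K)$. Since $\Sigma(K)$ is compact and $\tau$ is arbitrary, $\Sigma(K)$ is connected.

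*Step 2: the fixed point.*

The component of $K$ containing $\Sigma(K)$ is invariant. It is a subalgebra, because the operations are continuous and idempotent. By Zorn's lemma, $K$ has a minimal connected invariant subalgebra $L$. Suppose that $L$ is not a point. By Proposition 2, it has a proper absorbing subalgebra.

We claim that, for any nonempty open $W\subseteq L$, a proper $B\lhd L$ can be enlarged to a proper absorbing subalgebra whose interior meets $W$.

If $B$ misses $W$, choose $w\in W$ and $\tau$ with $\{w\}+\tau_L\subseteq W$. Replace $B$ by $B+\tau_L$ repeatedly, until it first meets $W$. This happens because $L$ is connected, and the result still omits $w$. So we may assume that $B$ meets $W$. For a sufficiently small tolerance $\tau'$, the subalgebra $B+\tau'_L$ is proper and contains $B$ in its interior. This proves the claim.

Write $G=\{g_1,\dots,g_m\}$. For $k=1,\dots,m$ in turn, enlarge the current $B$ using
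$$W=g_k^{-1}\Big(\bigcap_{i<k}g_i(\operatorname{int}B)\Big),$$
where the empty intersection is $L$. After step $k$, the set $\bigcap_{i\le k}g_i(\operatorname{int}B)$ is nonempty. At the end, $\bigcap_{g\in G}gB$ is a proper invariant absorbing subalgebra of $L$. It is connected by Lemma 4(6), contrary to minimality. ∎

### 3.3. Finite Images

Call a finite image *stiff* if it has no proper 3-absorbing subalgebra. A product of two stiff algebras is stiff. Indeed, a 3-absorbing subalgebra of the product projects onto the first factor, and each of its slices is 3-absorbing in the second.

**Lemma 6.** *Let $Q$ be stiff, and let $\rho\le P\times Q$ be subdirect and linked. Then the centre $Z=\{p:\{p\}\times Q\subseteq\rho\}$ is nonempty and 2-absorbing in $P$.*

**Proof.** Suppose that $Z$ is empty. Take the least $k$ such that some $q_1,\dots,q_k\in Q$ have no common neighbour. Then $k\ge2$, and
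$$\sigma=\{(a,b):a,b,q_3,\dots,q_k\text{ have a common neighbour}\}$$
is a proper, reflexive and symmetric subalgebra of $Q^2$. For $k=2$ it is linked because $\rho$ is. For $k>2$ it is linked because it contains all pairs $(a,q_3)$. This contradicts Lemma 2(2). So $Z$ is nonempty, and it is a subalgebra.

Let $z\in Z$, $p\in P$ and $N=\{p\}+\rho$. Put
$$E=\{(f(z,p),f(p,z)):f\in C_2\}\le P^2,$$
and let $\rho'\le E\times Q^2$ be given by $\rho$ in each coordinate. The points $(z,p)$ and $(p,z)$ have the neighbour sets $Q\times N$ and $N\times Q$. By Lemma 2(2), these two sets generate $Q^2$, so $\rho'$ is subdirect. They also intersect, so they lie in one class of $\lambda_{\rho'}$. That class is a subalgebra, hence all of $Q^2$.

By the first paragraph, $\rho'$ has a nonempty centre. Thus $f(z,p),f(p,z)\in Z$ for some $f\in C_2$.

The same argument applies to the power of $\rho$ in $P^n\times Q^n$, which has centre $Z^n$ and is therefore linked. So one $f$ serves any $n$ pairs $(z,p)$. By compactness of $C_2$, one $f$ serves all pairs. ∎

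**Lemma 7.** *Let $F$ have no proper 2-absorbing subalgebra. Let $h$ be a homomorphism from $F$ onto a simple stiff algebra $Q$ with $|Q|\ge2$.*

1. *For each surjective homomorphism $\pi:F\to P$, either $h$ factors through $\pi$, or $(\pi,h)$ maps $F$ onto $P\times Q$.*
2. *If $h$ factors through a tuple of homomorphisms $(\pi_1,\dots,\pi_k)$, then it factors through one of them.*

**Proof.** 1. Let $\rho$ be the image of $(\pi,h)$. If $\lambda_\rho$ is equality, then $h$ factors through $\pi$. Otherwise $\rho$ is linked, by simplicity. By Lemma 6, the preimage of its centre is 2-absorbing in $F$. So the centre is $P$.

2. By induction, take $k=2$. Replacing $F$ by its image, we may assume that $F\le D\times D'$ is subdirect. Suppose that $h$ factors through neither coordinate. By item 1, $h$ takes all values when either coordinate is fixed. Put
$$\rho=\big\{\big((a,a'),(h(a,b),h(a',b))\big):(a,b),(a',b)\in F\big\},$$
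and let $K\le D^2$ be its first projection. Then $K$ is reflexive and $\rho$ projects onto $Q^2$. The neighbours of each $(a,a)$ form exactly the diagonal of $Q^2$.

So the diagonal lies in one class $\sigma$ of $\lambda_\rho$. Since $Q$ is not abelian, $\sigma$ is larger than the diagonal. Regarded as a reflexive relation on the simple algebra $Q$, it is therefore linked. Lemma 2(2) gives $\sigma=Q^2$, which means that $\rho$ is linked.

By Lemma 6, the centre $Z$ of $\rho$ is nonempty and 2-absorbing in $K$, say by $f$. It is symmetric and contains no pair $(a,a)$. We view $Z$ as a graph on $D$. It is compact and disjoint from the diagonal, so its cliques have bounded size.

Let $Y$ be a clique. For distinct pairs $(a,b),(a',b')\in Y^2$, both $(a,a')$ and $(b,b')$ lie in $K$, and at least one lies in $Z$. Hence $(f(a,b),f(a',b'))\in Z$. Thus $f(Y,Y)$ is a clique of size $|Y|^2$. Starting from an edge, we get arbitrarily large cliques, a contradiction. ∎

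**Lemma 8.** *Let $\rho\lhd\rho^+\le D^2$, where $\rho$ is subdirect and $\rho^+$ is reflexive. Let $\varphi,\psi$ be continuous maps from $D$ to a finite set. If $\varphi(a)=\psi(b)$ for all $(a,b)\in\rho$, then $\varphi=\psi$.*

**Proof.** The set $U=\{(a,b):\varphi(a)=\psi(b)\}$ is an open neighbourhood of $\rho$. Let $t\in C_n$ witness the absorption for $U$. Given $b\in D$, choose $(a,b),(b,c)\in\rho$. With exponents denoting repetition, put
$$p_i=t(b^i,a^{n-i}),\qquad q_i=t(c^i,b^{n-i}).$$
Then $(p_i,q_i)\in\rho$. Also $(p_{i+1},q_i)\in U$, since this pair is obtained from $(b,b)$ and $n-1$ members of $\rho$. Hence $\varphi(p_{i+1})=\varphi(p_i)$ for all $i<n$. As $p_0=a$ and $p_n=b$, we get $\varphi(b)=\varphi(a)=\psi(b)$. ∎

**Theorem 2.** *Let $\Phi$ be group-free and let $K\le A^X$ be $G$-invariant. Suppose that $(a,a)\in K_{\alpha\beta}$ whenever $\alpha,\beta$ lie in one orbit and $a\in K_\alpha$. Then $K$ contains a tuple fixed by $G$.*

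**Proof.** Call an invariant subalgebra $F\le K$ *admissible* if
$$F_{\alpha\beta}\lhd K_{\alpha\beta}\cap(F_\alpha\times F_\beta)\quad\text{for all }\alpha,\beta\text{ in one orbit}.\tag{2}$$
Here $F_\alpha=F_\beta$ and the right side is reflexive, so Lemma 8 applies to $F_{\alpha\beta}$.

The algebra $K$ is admissible. By (1) and Lemma 4(4), so is the intersection of a chain of admissible subalgebras. Let $F$ be a minimal one.

By Lemma 4(1)–(3), an invariant absorbing subalgebra of $F$ is admissible. So $F$ has no proper one. It follows that $F$ has no proper 2-absorbing subalgebra at all. Indeed, if $B$ is 2-absorbing by $f$, then $f(r,r')$ lies in every translate of $B$ which contains $r$ or $r'$. The translates therefore have a nonempty intersection, which is invariant and absorbing.

By Theorem 1, it suffices to show that every $F_\alpha$ is connected. Suppose that $F_\alpha=D$ is disconnected for the coordinates $\alpha$ of an orbit $O$. By Lemma 3, there is a homomorphism $h$ from $D$ onto a simple finite image $Q$ with $|Q|\ge2$. For $\alpha\in O$, define $h_\alpha:F\to Q$ by $h_\alpha(r)=h(r_\alpha)$.

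*Case 1: $Q$ is not stiff.* Let $T\le Q^O$ be the image of $F$, with the uniform distribution. By invariance, all coordinates have the same distribution $\mu$. Choose a proper 3-absorbing $B\le Q$ with $\mu(B)$ maximal, and let $m$ be a ternary operation witnessing the absorption.

For $\alpha,\beta\in O$, the set $B'=B+T_{\alpha\beta}$ is 3-absorbing. The event that coordinate $\alpha$ lies in $B$ is contained in the event that coordinate $\beta$ lies in $B'$. Suppose that $B'\cap B=\emptyset$. Then $B'$ is proper, so $\mu(B')\le\mu(B)$ and the two events coincide. Lemma 8, applied to the indicator functions of $h^{-1}(B)$ and $h^{-1}(B')$, gives $B=B'$. This is absurd.

Thus the sets $h_\alpha^{-1}(B)$, $\alpha\in O$, meet pairwise. All of them are 3-absorbing in $F$ by $m$. They have a common point, by induction on their number. Indeed, given $k\ge3$ of them, choose $r_i$ in all but possibly the $i$th, for $i=1,2,3$. Then $m(r_1,r_2,r_3)$ lies in all $k$.

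Their intersection is a proper invariant absorbing subalgebra of $F$, a contradiction.

*Case 2: $Q$ is stiff.* Let $\mathcal H$ be the set of distinct maps among the $h_\alpha$. No member of $\mathcal H$ factors through another. For if $h_\alpha=\theta\circ h_\beta$, Lemma 8 gives $h=\theta\circ h$, and so $h_\alpha=h_\beta$. By Lemma 7, applied to one map at a time, $F$ maps onto $Q^{\mathcal H}$. Fix $q\in Q$. Then
$$F'=\{r\in F:h_\alpha(r)=q\text{ for all }\alpha\in O\}$$
is a proper invariant subalgebra.

Let $\gamma,\delta\in X$. Let $\mathcal H'$ consist of the members of $\mathcal H$ which factor through neither of these two coordinates. By Lemma 7 again, $F$ maps onto $F_{\gamma\delta}\times Q^{\mathcal H'}$.

Take $(a,b)\in F_{\gamma\delta}\cap(F'_\gamma\times F'_\delta)$. There is $r\in F$ with $(r_\gamma,r_\delta)=(a,b)$ on which all members of $\mathcal H'$ take the value $q$. Each remaining member of $\mathcal H$ is determined by $a$ or by $b$, so it also takes the value $q$. Hence
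$$F'_{\gamma\delta}=F_{\gamma\delta}\cap(F'_\gamma\times F'_\delta).$$
By (2) and Lemma 4(1), $F'$ is admissible. This contradicts the minimality of $F$. ∎

## 4. Inference in Continuous Constraint Systems

In this section $\Phi$ is again an arbitrary continuous constraint system. A *knowledge base* is a finite family of relations $R_c\in\Phi$ with nonempty domains $x_c$. Its *solutions* are the tuples of $\bigotimes_cR_c$, and it is *consistent* if it has one.

**Definition 4.** A *local distribution* consists of finitely supported probability measures $\mu_c$ on $R_c$, and $\mu_v$ on $A$ for each variable $v$, such that $\mu_v$ is the $v$-marginal of $\mu_c$ whenever $v\in x_c$.

A *probing certificate* is a nonempty finite family $\mu^1,\dots,\mu^k$ of local distributions with the following property: if $\mu^i_v(a)>0$ for some $i$, then $\mu^j_v(a)=1$ for some $j$.

On given finite supports, local distributions are the feasible points of the basic linear programming relaxation. A certificate says that each value in use survives when its variable is fixed to it. Every solution gives a certificate consisting of point masses.

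**Theorem 3.** *For a continuous constraint system $\Phi$, the following are equivalent.*

1. *$\Phi$ is group-free.*
2. *Every knowledge base over $\Phi$ which has a probing certificate is consistent.*

**Proof.** Let $\Phi$ be group-free, and let $\mu^1,\dots,\mu^k$ be a certificate. The weights of each $\mu^j$ solve a rational linear system. We may therefore make them rational without changing the supports. Let $n$ be a common denominator.

Divide the tuples in $A^{kn}$ into $k$ blocks of length $n$. Let $X$ be the finite set of pairs $(v,\mathbf a)$ such that, for every $j$, the $j$th block of $\mathbf a\in A^{kn}$ has empirical distribution $\mu_v^j$. Let $G$ be the group of permutations within blocks. It has one orbit on $X$ for each variable. By Lemma 1,
$$K=\big\{(f(\mathbf a))_{(v,\mathbf a)\in X}:f\in C_{kn}\big\}$$
is a subalgebra of $A^X$. It is invariant, because the arguments of a polymorphism may be permuted.

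Let $\alpha=(v,\mathbf a)$ and $\beta=(v,\mathbf b)$. By the certificate property, each entry $a$ of $\mathbf a$ fills the same entire block in $\mathbf a$ and in $\mathbf b$. Taking a projection for $f$ gives $(a,a)\in K_{\alpha\beta}$. Applying polymorphisms to these pairs gives $(f(\mathbf a),f(\mathbf a))\in K_{\alpha\beta}$ for every $f$.

So Theorem 2 applies. It gives $f\in C_{kn}$ such that, for $(v,\mathbf a)\in X$, the value $f(\mathbf a)$ depends only on $v$. Call this value $s(v)$.

For each $c$, list $kn$ tuples of $R_c$ so that the $j$th block has empirical distribution $\mu_c^j$. Applying $f$ to this list gives a tuple of $R_c$ whose $v$-coordinate is $s(v)$. Thus $s$ is a solution.

Conversely, let $h:R\to H$ encode a group. Choose $e_a\in h^{-1}(a)$ for each $a\in H$, and fix $b\ne0$. The relation
$$h(r_1)+h(r_2)=h(r_3)+h(r_4)+b$$
belongs to $\Phi$, since it is defined by $\exists r\,[L_h(r_1,r_2,r_3,r)\wedge L_h(r,e_0,r_4,e_b)]$. Impose this relation and $L_h$ on the same four tuples of variables. The resulting knowledge base is inconsistent.

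For $1\le i\le4$ and $a\in H$, consider each of the two equations over $H$, and take the uniform distribution on its solutions with $i$th unknown $a$. In both distributions, each other unknown is uniform on $H$. Lifting along the chosen representatives gives a local distribution. These $4|H|$ local distributions form a probing certificate. ∎

An *$\varepsilon$-solution* is an assignment whose restriction to each $x_c$ is within distance $\varepsilon$ of $R_c$. Fix a finite $\Gamma\subseteq\Phi$ and $\varepsilon>0$. The input of the *approximate inference problem* $\mathrm{Inf}(\Gamma,\varepsilon)$ is a knowledge base of renamed members of $\Gamma$. An algorithm must accept if there is a solution, and reject if there is no $\varepsilon$-solution.

**Theorem 4.** *If $\Phi$ is a group-free continuous constraint system, then $\mathrm{Inf}(\Gamma,\varepsilon)$ is solvable in polynomial time for every fixed finite $\Gamma\subseteq\Phi$ and every fixed $\varepsilon>0$.*

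**Proof.** Choose a tolerance $\tau$ which relates only points at distance at most $\varepsilon$. Choose a finite $A_0\subseteq A$ with $A_0+\tau=A$. Put
$$T_c=A_0^{x_c}\cap(R_c+\tau).$$
Up to renaming, these are finitely many finite tables, and they are built into the algorithm.

Start with $S_v=A_0$ for each variable. Delete $a$ from $S_v$ if there is no local distribution, supported on the tables $T_c$ and the current sets $S_w$, with $\mu_v(a)=1$. Repeat until nothing changes, and accept if all $S_v$ are nonempty. This requires polynomially many linear programs of polynomial size.

Given a solution, move each of its values to a $\tau$-related point of $A_0$. The result satisfies all tables, so its values are never deleted, and the algorithm accepts.

If the algorithm accepts, its last round provides a probing certificate for the knowledge base $(R_c+\tau)_c$. This knowledge base lies in $\Phi$. By Theorem 3 it has a solution, which is an $\varepsilon$-solution of the input. ∎

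**Remark 1.** The algorithm also approximates marginals. Put $\phi=\bigotimes_cR_c$ and $\phi_\tau=\bigotimes_c(R_c+\tau)$, and let $y$ be a set of query variables of bounded size. For each $a\in A_0^y$, run the algorithm with $S_v=\{a_v\}$ for $v\in y$. The same proof, with the evidence $v=a_v$ added, shows that the set $W$ of accepted tuples satisfies
$$\phi^{\downarrow y}\subseteq W+\tau,\qquad W\subseteq\phi_\tau^{\downarrow y}.$$
By strong continuity, in the form (1), $\phi_\tau^{\downarrow y}$ decreases to $\phi^{\downarrow y}$ as $\tau$ shrinks.

The next result has a hypothesis on the information order alone. Call $\Phi$ *gapless* if, whenever $\emptyset\ne S\subsetneq R$ in $\Phi_x$, some member of $\Phi_x$ lies strictly between them.

**Theorem 5.** *A continuous constraint system is gapless if and only if all its nonempty relations are connected. Such a system is group-free, and each of its knowledge bases which has a local distribution is consistent.*

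**Proof.** Let $R$ be connected and $\emptyset\ne S\subsetneq R$. For small $\tau$, the relation $S+\tau_R$ is a proper subset of $R$. It is larger than $S$, since otherwise $S$ would be open and closed in $R$.

Conversely, a disconnected $R$ has a proper open and closed subalgebra $S$, by Lemma 3. Consider the members $R'$ of $\Phi$ with $S\subsetneq R'\subseteq R$. The sets $R'\setminus S$ are compact, so Zorn's lemma gives a minimal $R'$. No member lies strictly between $S$ and $R'$.

If all nonempty relations are connected, none maps continuously onto a nontrivial finite group. For the last assertion, repeat the first half of the proof of Theorem 3 with $k=1$, using Theorem 1 in place of Theorem 2. ∎

Group-freeness can often be verified from the relations in one variable. The reduction is the usual one for idempotent algebras; compare Lemma 4.2 of Ref. 14.

**Lemma 9.** *If $\Phi$ encodes $H$, then $H$ is a finite image whose operations preserve $a+b=c+d$. Moreover, some $B\le A$ has a nonconstant homomorphism into $H$.*

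**Proof.** Identifying $r_2$ with $r_4$ in $L_h$ and marginalizing shows that the kernel of $h$ belongs to $\Phi$. So the polymorphisms induce operations on $H$, and these preserve $a+b=c+d$.

Take the least $k$ such that some $B\le A^k$ has a nonconstant homomorphism into $H$. If $k>1$, minimality forces this homomorphism to be constant when the first coordinate is fixed. It then factors through the first coordinate, which contradicts minimality. ∎

**Example 3.** Let $A=\mathbb Z_3\times[0,1]$. Define a commutative operation by
$$(i,s)\cdot(i,t)=\Big(i,\frac{s+t}2\Big),\qquad (i,s)\cdot(i+1,t)=(i+1,t).$$
The relations which it preserves form a continuous constraint system, with tolerances "$i=j$ and $|s-t|\le\varepsilon$". This system combines convex constraints with discrete choices.

It is group-free. Let $h:B\to H$ be a homomorphism into an encoded group, with $B\le A$. Then $B$ meets each of the three sheets in an interval, possibly empty, on which $h$ is constant. For $a,b\in B$ on different sheets, we may assume $ab=ba=a$. The identity $h(ab)+h(ba)=h(aa)+h(bb)$ then gives $h(a)=h(b)$. So $h$ is constant, and Lemma 9 applies.

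Probing is needed here. The constraints "$v=u$" and "$v$ is $u$ moved to the next sheet" are inconsistent, although they have a local distribution.

**Theorem 6.** *Let $A\subseteq\mathbb R$ be compact. Let $\Phi=\langle\Gamma_0\rangle$, as in Example 2, be a continuous constraint system which contains $u\le v$. For $a<b$ in $A$, put $J_{ab}=\{(b,a,a),(a,b,a),(a,a,b)\}$.*

1. *If some $J_{ab}$ belongs to $\Phi$, then $\mathrm{Inf}(\Gamma,\varepsilon)$ is NP-hard for some finite $\Gamma\subseteq\Gamma_0$ and some $\varepsilon>0$.*
2. *Otherwise $\Phi$ is group-free, and $\mathrm{Inf}(\Gamma,\varepsilon)$ is solvable in polynomial time for every fixed finite $\Gamma\subseteq\Phi$ and every fixed $\varepsilon>0$.*

**Proof.** 1. Let $U$ be the open neighbourhood of $J_{ab}$ of radius $(b-a)/2$. The relation $J_{ab}$ is a downward directed intersection of definable relations. By compactness, some knowledge base over $\Gamma_0$ has a ternary marginal between $J_{ab}$ and $U$. By compactness again, for small $\varepsilon$ all its $\varepsilon$-solutions project into $U$.

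Take an instance of positive one-in-three satisfiability, which is NP-complete [21]. Replace each clause by a copy of this knowledge base, with fresh auxiliary variables. A satisfiable instance gives a consistent knowledge base. Conversely, an $\varepsilon$-solution gives a satisfying assignment when the value of each original variable is rounded to the nearer of $a$ and $b$.

2. Suppose that $\Phi$ encodes a group $H$, and take $h:B\to H$ from Lemma 9. Choose $a<b$ in $B$ with $h(a)\ne h(b)$ and $b-a$ minimal. Then $B\cap[a,b]=\{a,b\}$, so this set belongs to $\Phi$.

Each $f\in C_n$ restricts to a monotone idempotent operation on $\{a,b\}$. For $p,q\in\{a,b\}^n$, let $p\wedge q$ and $p\vee q$ be the coordinatewise minimum and maximum. Lemma 9 gives
$$h(f(p))+h(f(q))=h(f(p\wedge q))+h(f(p\vee q)).$$
If $f(p)=f(q)=b$, monotonicity gives $f(p\vee q)=b$, and the identity gives $f(p\wedge q)=b$. Dually, $f(p)=f(q)=a$ implies $f(p\vee q)=a$.

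Thus the tuples sent to $b$ form a prime filter of the finite Boolean lattice $\{a,b\}^n$. This means that $f$ is a projection on $\{a,b\}$. All polymorphisms therefore preserve $J_{ab}$, and $J_{ab}\in\Phi$ by Lemma 1, contrary to the assumption. So $\Phi$ is group-free, and Theorem 4 applies. ∎

**Remark 2.** The algorithms above test consistency and approximate marginals. They do not output a complete assignment, and no uniform bound in $\varepsilon$ is claimed. Outside the setting of Theorem 6, we have not classified the complexity of systems which encode a group. Theorem 3 shows only that probing is incomplete for them. For finite $A$, that classification is the theorem of Refs. 7 and 8.

## 5. Conclusion

This paper determined the continuous constraint systems in which linear programming with probing decides consistency. The only obstruction is a finite abelian group, just as for finite value sets. The density axiom, introduced to make approximations converge, also supplies the tolerances on which the fixed point theorems rest. For a fixed finite set of relations and a fixed precision, this gives polynomial-time approximate inference in all group-free systems, including all gapless ones. For systems on a compact set of reals which contain the order, it gives a complete complexity dichotomy.
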